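\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The exact integrality gap in the weighted $3$-set cover problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the weighted $3$-set cover problem, the edges of a hypergraph have size at most $3$ and carry non-negative weights, and one looks for a lightest family of edges that covers all the vertices. Berger and Holzman proved that for equal weights the integrality gap of the natural linear relaxation is $3/2$. For arbitrary weights, Chv\'atal's classical upper bound is $11/6$. We prove that the gap is exactly $3/2$ for arbitrary weights as well. Equivalently, every fractional cover, multiplied by $3/2$, dominates a convex combination of covers. The proof gives a deterministic polynomial-time rounding algorithm. As an application, every preference system on triples has a lottery over stable sets of edges in which each participant belongs to at most $3/2$ chosen triples in expectation.
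\end{abstract}

\section{Introduction}
Let $H=(V,E)$ be a finite hypergraph in which every vertex lies in some edge. Parallel edges are allowed. The \emph{rank} of $H$ is the largest size of an edge. Small sets will be written without braces, as in $v$, $uv$ and $abu$.

An \emph{edge cover} is a family of edges whose union is $V$. A \emph{fractional edge cover} is a function $y:E\to\mathbb{R}_+$ with $\sum_{e\ni v}y(e)\ge 1$ for all $v\in V$. Given weights $w:E\to\mathbb{R}_+$, let $\rho_w(H)$ be the least total weight of an edge cover, and let $\rho^*_w(H)$ be the minimum of $\sum_e w(e)y(e)$ over fractional edge covers. Computing $\rho_w(H)$ in rank at most $k$ is the \emph{weighted $k$-set cover problem}. Its \emph{integrality gap} is the least $\gamma$ such that $\rho_w(H)\le\gamma\rho^*_w(H)$ for all such $H$ and all $w$.

Lov\'asz~\cite{Lo} for unit weights, and Chv\'atal~\cite{Ch} in general, bounded the gap by $1+\frac12+\cdots+\frac1k$. In the first NP-hard case, $k=3$, this is $\frac{11}{6}$. For unit weights the bound was lowered to $\frac53$ by Fujito and Okumura~\cite{FO}, and the exact value was found recently by Berger and Holzman.
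\begin{theorem}[{\cite{BH}}]\label{thm:BH}
If $H$ has rank at most $3$ and $w\equiv 1$, then $\rho_w(H)\le\frac32\rho^*_w(H)$.
\end{theorem}
Much less has been known for general weights. Hassin and Levin~\cite{HL} slightly improved on the approximation ratio of the greedy algorithm. Gupta, Lee and Li~\cite{GLL} improved it further by local search; for $k=3$ their two-set exchanges give $\frac{16}{9}+\varepsilon$. We determine the integrality gap of the weighted problem.
\begin{theorem}\label{thm:main}
For every hypergraph $H$ of rank at most $3$ and every $w:E\to\mathbb{R}_+$,
\[ \rho_w(H)\le\frac32\,\rho^*_w(H). \]
For rational $w$, an edge cover of weight at most $\frac32\rho^*_w(H)$ can be found in deterministic polynomial time.
\end{theorem}
Because it holds for all weights, this is a statement about the whole covering polyhedron. The separation theorem turns its first part into the following equivalent form.
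\begin{corollary}\label{cor:random}
Let $y$ be a fractional edge cover in a hypergraph of rank at most $3$. There is a random edge cover that contains each edge $e$ with probability at most $\frac32y(e)$.
\end{corollary}
Taking $y$ constant gives a bound on fractional packings of edge covers.
\begin{corollary}\label{cor:degree}
A hypergraph of rank at most $3$ and minimum degree $\delta$ has a random edge cover that contains each edge with probability at most $\frac{3}{2\delta}$.
\end{corollary}
The case of $3$-uniform, $3$-regular hypergraphs is, in dual form, a theorem of Henning and Yeo~\cite{HY}.

What we prove is a little finer than Theorem~\ref{thm:main}. A \emph{cost function} on a finite set $V$ is a monotone, subadditive function $c:2^V\to\mathbb{R}_+$ with $c(\emptyset)=0$. A \emph{fractional partition} of $V$ assigns a value $x_e\ge0$ to each non-empty $e\subseteq V$ of size at most $3$, so that $\sum_{e\ni v}x_e=1$ for all $v\in V$.
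\begin{theorem}\label{thm:fine}
For every cost function $c$ and every fractional partition $x$ of $V$,
\[ c(V)\le\sum_{|e|=1}x_ec(e)+\frac43\sum_{|e|=2}x_ec(e)+\frac32\sum_{|e|=3}x_ec(e). \]
\end{theorem}
The constants are sharp already for unit weights, by standard examples (see~\cite{BH}).
\begin{example}\label{ex:sharp}
Let $k\in\{1,2,3\}$, and take all $k$-subsets of a $(k+1)$-set, each with weight $1$. An edge cover needs two of them. Giving each the value $\frac1k$ yields a fractional partition of weight $\frac{k+1}{k}$. The ratios are $1$, $\frac43$ and $\frac32$.
\end{example}

Comparison with the integral optimum is a different matter from comparison with $\rho^*_w$. For unit weights, Duh and F\"urer~\cite{DF} approximate $\rho_w$ within $\frac43$. For general weights, an approximation of $\rho_w$ within $\frac32$ can also be extracted from the simplex matching algorithm of Anshelevich and Karagiozova~\cite{AK}, by multiplying the cost of each triple by $\frac32$. Neither result bounds the integrality gap.

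The proof of Theorem~\ref{thm:BH} rests on the Gallai--Edmonds decomposition. We use neither that decomposition nor Theorem~\ref{thm:BH}. We attach a potential to each fractional partition and study a minimal counterexample. As in iterative rounding~\cite{LRS}, its edges are linearly independent, so its average degree is at most $3$. Most configurations with a vertex of degree $2$ are excluded by averaging a few local reductions, somewhat as in the fractional coloring arguments of~\cite{DSV}. What remains is described by a signed cubic bipartite graph. We treat it globally, using Seymour's method for two-coloring hypergraphs~\cite{Se} and the structure of sign-nonsingular matrices.

Section~2 prepares these tools, and Section~3 contains the proof. Section~4 gives the application to preference systems.

\section{Preliminaries}
\subsection{Colorings of matrices}
Let $M$ be a real matrix. For a set $U$ of rows, $N(U)$ is the set of columns that have a non-zero entry in $U$. A \emph{coloring} gives each column $f$ a sign $\chi(f)=\pm1$. It \emph{satisfies} a row $v$ if the numbers $M_{vf}\chi(f)$ include a positive one and a negative one. We call $M$ \emph{colorable} if some coloring satisfies all rows. The next two lemmas are signed versions of arguments of Seymour~\cite{Se}.
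\begin{lemma}\label{lem:Sey}
If $|N(U)|>|U|$ for every non-empty set $U$ of rows, then $M$ is colorable.
\end{lemma}
\begin{proof}
Use induction on the number of rows, and discard zero columns. There are more columns than rows, so $My=0$ for some $y\ne0$. Color the support of $y$ by the signs of $y$. This satisfies every row with a non-zero entry in that support, and there is at least one such row. The other rows vanish on the colored columns, and induction applies to them.
\end{proof}

A \emph{cubic matrix} is a square $\{0,\pm1\}$-matrix with exactly three non-zero entries in every row and column. Its \emph{graph} is the cubic bipartite graph whose nodes are the rows and the columns, with an edge for each non-zero entry. We write $d(Y)$ for the number of edges leaving a set $Y$ of nodes. For a set $U$ of rows,
\begin{equation}\label{eq:surplus}
d(U\cup N(U))=3\bigl(|N(U)|-|U|\bigr).
\end{equation}
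So if the graph is connected, $|N(U)|>|U|$ for every non-empty proper set $U$ of rows.

The non-zero terms in the expansion of $\det M$ correspond to the perfect matchings of the graph. A cubic matrix is \emph{sign-nonsingular} (SNS) if all these terms have the same sign, that is, if $|\det M|$ equals the number of perfect matchings.
\begin{lemma}\label{lem:notSNS}
A cubic matrix that has a connected graph and is not SNS is colorable.
\end{lemma}
\begin{proof}
Take two terms of opposite signs. By enlarging the entries of one or the other, we get matrices with the sign pattern of $M$ and with determinants of either sign. Hence some matrix with this sign pattern is singular. Color the support of a non-zero vector in its kernel as above. The rows that vanish on this support form a proper set, so Lemma~\ref{lem:Sey} applies to them.
\end{proof}

\subsection{Small cuts in cubic bipartite graphs}\label{sub:cuts}
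Let $\Gamma$ be a connected cubic bipartite graph with $n$ rows and $n$ columns. For a set $Y$ of nodes, the number of edges leaving $Y$ from rows is congruent modulo $3$ to the number leaving it from columns. Thus $\Gamma$ has no bridge. If $d(Y)=2$, one edge leaves from a row and one from a column, and a perfect matching uses both or neither. If $d(Y)=3$, all three leave from nodes of the same kind, and a perfect matching uses exactly one. All these possibilities occur, since $\Gamma$ is the union of three disjoint perfect matchings.

Suppose now that $\Gamma$ is simple and $3$-edge-connected. A $3$-cut is \emph{non-trivial} if each side has more than one node. Contracting one side or the other of such a cut gives two smaller simple $3$-edge-connected cubic bipartite graphs. Repeat this as long as possible, and call the resulting graphs the \emph{pieces} of $\Gamma$. (This is the tight cut decomposition.) The pieces are arranged in a tree, and each leaf has exactly one contracted node. Every node of $\Gamma$ appears uncontracted in exactly one piece. If there are $b$ pieces, with $m_1,\ldots,m_b$ rows, then
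\begin{equation}\label{eq:pieces}
\sum_{i=1}^b(m_i-1)=n-1.
\end{equation}
Two $3$-cuts never cross. Indeed, if their sides $X,Y$ crossed, submodularity would give $d(X\cap Y)=d(X\setminus Y)=3$, making $d(X)$ even. So at each step, every other non-trivial $3$-cut survives in one of the two contractions. Consequently, \emph{no non-trivial $3$-cut of $\Gamma$ separates two nodes that lie in the same piece.}

The following facts are standard in the theory of Pfaffian graphs; see~\cite{Li,VY}.
\begin{lemma}\label{lem:inherit}
Let $M$ be an SNS cubic matrix whose graph is $3$-edge-connected. Each piece is the graph of an SNS matrix that agrees with $M$ on the uncontracted rows and columns. Each piece is a cube, with $4$ rows, or has at least $6$ rows. An SNS cubic matrix $B$ with $4$ rows satisfies $B^TB=3I$.
\end{lemma}
\begin{proof}
When contracting a side $Y$, fix for each of the three cut edges a perfect matching of $Y$ minus the end of that edge. This extends every perfect matching of the contraction to one of the original graph. The sign of its term changes by a factor that depends only on the cut edge used. Absorbing these factors in the three entries at the contracted node proves the first statement.

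A piece with $3$ rows is $K_{3,3}$. For any choice of signs, the product of its six terms is negative, so it carries no SNS matrix. A piece with $5$ rows is the bipartite complement of $C_{10}$ or of $C_4\cup C_6$. The latter has two rows with the same neighbors, hence a non-trivial $3$-cut. The former is a $10$-cycle with its five long diagonals. Deleting two consecutive diagonals leaves $K_{3,3}$ with two edges subdivided twice, and the product of its six terms is again negative.

A piece with $4$ rows is the cube. Any two of its columns lie on a $4$-cycle, whose complement has a perfect matching. The two ways to match the $4$-cycle give terms of equal sign exactly when the columns are orthogonal.
\end{proof}

We will need the following arithmetic property of graphs built from cubes.
\begin{lemma}\label{lem:cubes}
Let $M$ be an SNS cubic matrix whose graph is $3$-edge-connected and has only cubes as pieces. Let $x$ be a vector with entries in $(0,\frac23)$, such that at most one entry of $Mx$ is not an integer. Then some piece contains three columns $f$ of $M$ with $x_f\le\frac13$.
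\end{lemma}
\begin{proof}
We use induction on the number of pieces. Suppose first that the contracted node of some leaf is a column, and let $B$ be the matrix of this leaf given by Lemma~\ref{lem:inherit}. The leaf contains four rows and three columns of $M$. Multiply these four rows of $M$ on the left by $B^T$. Three of the new rows form the matrix $3I$ on the three columns. The fourth vanishes there, and has entries $\pm1$ in the three columns across the cut. Together with the other rows of $M$, it forms a cubic matrix $M'$ on the remaining columns, whose pieces are the remaining pieces. Since $|\det B|=9$, we have $9|\det M|=27|\det M'|$. Every edge of the cube lies in three perfect matchings, so the number of perfect matchings has also been divided by $3$. Thus $M'$ is SNS. The new row is an integer combination of the four old ones, so induction applies to $M'$.

Otherwise, either there is just one piece, or there are at least two leaves and their contracted nodes are rows. In both cases some piece, with matrix $B$, contains four columns of $M$ and three rows $v$ of $M$ with $(Mx)_v\in\mathbb{Z}$. Let $e$ be the column adjacent to all three. From $B^TB=3I$ we get $3x_e=\sum_vB_{ve}(Mx)_v\in\mathbb{Z}$, so $x_e=\frac13$. Any two of the other three columns, say $f$ and $h$, share one of these rows with $e$. Hence $\pm x_f\pm x_h\pm\frac13$ is an integer for some choice of signs. This is impossible if $x_f,x_h\in(\frac13,\frac23)$, because then $\pm x_f\pm x_h$ is at distance less than $\frac13$ from an integer. So at most one of the four columns has value above $\frac13$.
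\end{proof}

\subsection{Some inequalities}
For $0<\alpha<\frac23$ put
\[ \theta(\alpha)=\min\Bigl\{\frac{\alpha}{4-6\alpha},\ \frac{11\alpha}{18-16\alpha}\Bigr\}. \]
This function is increasing, takes values in $(0,1)$, and has $\theta(\frac12)=\frac12$. The first expression is the minimum when $\alpha\le\frac{13}{25}$, and the second otherwise.
\begin{lemma}\label{lem:num}
For $0<\alpha<\frac23$:
\begin{itemize}
\item[(a)] $\theta(\alpha)+\theta(1-\alpha)\ge1$ if $\alpha>\frac13$.
\item[(b)] $3(1-\theta(\alpha))\,\alpha\le1-\alpha$ if $\alpha\ge\frac35$.
\item[(c)] $3(1-\theta(\alpha))(7\alpha-2)\le5(1-\alpha)$.
\item[(d)] $\theta(\alpha)\ge\frac{6\alpha-2}{5\alpha}$.
\item[(e)] $\theta(\alpha)\ge\frac{4\alpha-1}{3}$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a) we may assume $\alpha\ge\frac12$. For $\alpha\le\frac{13}{25}$, use the convexity of the first expression. For larger $\alpha$, clearing denominators gives $89\alpha^2-98\alpha+27\ge0$, which has negative discriminant. Part (b) becomes $97\alpha^2-88\alpha+18\ge0$, and this quadratic is positive at $\frac35$ and increasing beyond it. The other parts ask for the non-negativity of the following quadratics, all with negative discriminant:
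\[
\begin{array}{c|cc}
 & \text{first expression} & \text{second expression}\\ \hline
\text{(c)} & 177\alpha^2-176\alpha+44 & 647\alpha^2-710\alpha+198\\
\text{(d)} & 41\alpha^2-36\alpha+8 & 151\alpha^2-140\alpha+36\\
\text{(e)} & 24\alpha^2-19\alpha+4 & 64\alpha^2-55\alpha+18
\end{array}
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
Let $c$ be a cost function and $x$ a fractional partition of $V$. The \emph{edges} of $x$ are the sets $e$ with $x_e>0$. According to size, they are \emph{singletons}, \emph{pairs} and \emph{triples}. The \emph{degree} of a vertex is the number of edges containing it. We put $s(U)=\sum_{v\in U}c(v)$.

For a two-element set $g=au$ define the non-negative numbers
\[ \mu(g)=c(a)+c(u)-c(g),\qquad \mu_a(g)=c(g)-c(u),\qquad \mu_u(g)=c(g)-c(a). \]
Omitting the argument $g$, we have
\[ c(a)=\mu+\mu_a,\qquad c(u)=\mu+\mu_u,\qquad c(g)=\mu+\mu_a+\mu_u. \]
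For sets of size at most $3$, let
\[
\phi(e)=\begin{cases} c(e) & \text{if } |e|\le1,\\ c(e)+\frac13\mu(e) & \text{if } |e|=2,\\ \frac32c(e) & \text{if } |e|=3.\end{cases}
\]
Our potential is $\sum x_e\phi(e)$ plus a small reserve, which will be spent in the last step of the proof. An ordered pair $(a,u)$ of distinct vertices is \emph{dead} if $a$ lies in no triple, or $u$ lies in at most one triple. It is a \emph{link} if the edges containing $a$ are $au$ and one triple, while the edges of size at least $2$ containing $u$ are $au$ and two triples. Let
\[
r(a,u)=\begin{cases} 0 & \text{if $(a,u)$ is dead},\\ \max\{0,\,x_{au}-\frac52x_u\} & \text{if $(a,u)$ is a link},\\ x_{au} & \text{otherwise},\end{cases}
\]
where $x_u$ is the value of the set $\{u\}$. The \emph{potential} is
\[ \Psi(c,x)=\sum_ex_e\phi(e)+\frac19\sum_{(a,u)}r(a,u)\,\mu_u(au). \]
\begin{proposition}\label{pro:main}
For every cost function $c$ and every fractional partition $x$ of $V$, we have $c(V)\le\Psi(c,x)$.
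\end{proposition}
The \emph{share} $\psi_e(c)$ of an edge $e$ is $x_e\phi(e)$, together with the two reserve terms if $e$ is a pair. It is a non-negative linear combination of values of $c$. Moreover $x_e\phi(e)\le\psi_e(c)\le x_e\bar\phi(e)$, where $\bar\phi(e)=\phi(e)$ for $|e|\ne2$, and
\begin{equation}\label{eq:bar}
\bar\phi(g)=\tfrac89c(g)+\tfrac29s(g)\le\tfrac43c(g)\qquad\text{for }|g|=2.
\end{equation}

Subsection~3.1 deduces our inequalities from the proposition, which is proved in the two subsections after it. The algorithm is described in Subsection~3.4.

\subsection{From Proposition~\ref{pro:main} to the integrality gap}
Theorem~\ref{thm:fine} follows from the proposition and~(\ref{eq:bar}). Given $H$ and $w$ as in Theorem~\ref{thm:main}, let $c(S)$ be the least weight of a family of edges of $H$ whose union contains $S$. This is a cost function, $c(V)=\rho_w(H)$, and $c(e)\le w(e)$ for $e\in E$. Take an optimal fractional edge cover. For each vertex $v$ in turn, move its excess coverage from sets $e\ni v$ to the sets $e\setminus v$. The result is a fractional partition $x$ with $\sum x_ec(e)\le\rho_w^*(H)$. Theorem~\ref{thm:fine} now gives $\rho_w(H)\le\frac32\rho^*_w(H)$.

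\subsection{The local structure of a minimal counterexample}\label{sub:local}
Throughout this subsection, $(c,x)$ is any counterexample to Proposition~\ref{pro:main} with $|V|$ as small as possible.

A \emph{move} consists of a non-empty set $R\subseteq V$, a payment $K$, and prices $\pi_e\ge0$ for the edges in a possibly empty set $F$, such that
\begin{equation}\label{eq:move}
c\Bigl(R\cup\bigcup F'\Bigr)\le K+\sum_{e\in F'}\pi_e\qquad\text{for all }F'\subseteq F.
\end{equation}
In every move below, (\ref{eq:move}) follows directly from subadditivity. On $V'=V\setminus R$ define
\[ c'(S)=\min_{F'\subseteq F}\Bigl(\sum_{e\in F'}\pi_e+c\bigl(S\setminus{\textstyle\bigcup F'}\bigr)\Bigr),\qquad x'_S=\sum_{e:\,e\setminus R=S}x_e\quad(S\neq\emptyset). \]
Then $c'$ is a cost function and $x'$ is a fractional partition of $V'$. We have $c'\le c$, and $c'(S)\le\pi_e$ whenever $S\subseteq e\in F$. By~(\ref{eq:move}) and minimality,
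\[ \Psi(c,x)<c(V)\le K+c'(V')\le K+\Psi(c',x'). \]
Hence the \emph{gain} $G=\Psi(c,x)-K-\Psi(c',x')$ of every move is negative. To exclude a configuration, we will exhibit moves for which a convex combination of the gains is non-negative.

We now explain how gains are estimated. Write $r'$ and $\bar\phi'$ for the quantities defined from $x'$ and $c'$. For distinct $a,u\in V'$,
\[ r'(a,u)\le r(a,u)+x'_{au}-x_{au}. \]
Indeed, no triple is created, so a dead ordered pair stays dead. A link dies if one of its triples meets $R$, and otherwise nothing changes at $a$ or $u$. In the remaining case use $r'(a,u)\le x'_{au}$. It follows that $G+K$ is at least the sum of the following \emph{contributions} of the edges of $x$:
\[ \psi_e(c)-\psi_e(c')\ \text{ if }e\cap R=\emptyset,\qquad\quad \psi_e(c)-x_e\bar\phi'(e\setminus R)\ \text{ if }e\cap R\ne\emptyset. \]
Contributions of the first kind are non-negative. For the second kind, note that
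\begin{equation}\label{eq:save}
\phi(e)-\bar\phi(e\setminus v)\ge\tfrac16c(v)\qquad\text{whenever }v\in e,\ |e|\le3.
\end{equation}
For $|e|=3$ this follows from~(\ref{eq:bar}), and for $|e|=2$ the left side is $\mu_v+\frac13\mu$. By repeated use of~(\ref{eq:save}), every edge $e$ contributes at least $\frac16x_es(e\cap R)$.

Two expressions will recur. Let $f$ be a triple with a distinguished vertex $a$, and let $\alpha=x_f$. Put
\[ P_f=\bigl(\tfrac32\alpha-1\bigr)c(f)+\tfrac16(1-\alpha)s(f\setminus a). \]
When $f\subseteq R$, this accounts for the contribution of $f$, a payment of $c(f)$, and the savings~(\ref{eq:save}) of the other edges at the two vertices of $f\setminus a$. Next, for $0\le t\le c(f)$ put
\begin{equation}\label{eq:hat}
C=c(f)-t,\qquad S=\sum_{v\in f\setminus a}\min\{c(v),C\},
\end{equation}
\begin{equation}\label{eq:D}
D_f(t)=\alpha\bigl(\tfrac32t+\tfrac{11}{18}C-\tfrac29S\bigr)\ \ge\ \alpha\bigl(\tfrac32t+\tfrac16C\bigr).
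\end{equation}
If $f\cap R=\{a\}$ and $\pi_f=c(f)-t$, then $f$ contributes at least $D_f(t)$. For $t=0$ no price is needed.
\begin{lemma}\label{lem:triple}
If $\alpha<\frac23$ and $0\le p\le\theta(\alpha)$, then
\[ pP_f+(1-p)D_f(t)\ge\bigl(\tfrac32\alpha-p\bigr)t. \]
\end{lemma}
\begin{proof}
The difference between the two sides is at least
\[ p\Bigl[\bigl(\tfrac32\alpha-1\bigr)C+\tfrac16(1-\alpha)S\Bigr]+(1-p)\alpha\bigl(\tfrac{11}{18}C-\tfrac29S\bigr). \]
This is affine in $S\in[0,2C]$. At $S=0$ it equals $\frac1{18}\bigl(11\alpha-p(18-16\alpha)\bigr)C$, and at $S=2C$ it equals $\frac16\bigl(\alpha-p(4-6\alpha)\bigr)C$. Both are non-negative.
\end{proof}

\begin{claim}\label{cl:easy}
Every vertex has degree at least $2$, and every triple has value less than $\frac23$. There is no odd cycle of pairs all of value $\frac12$.
\end{claim}
\begin{proof}
If $x_e=1$, or $e$ is a triple with $x_e\ge\frac23$, then the move $R=e$, $K=c(e)$ has non-negative gain. Let $R$ be the vertex set of an odd cycle as in the claim, of length $\ell$. It has $\ell$ partitions into one vertex and $\frac{\ell-1}2$ pairs of the cycle. Their average cost is
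\[ \frac12\sum_gc(g)+\frac1{2\ell}\sum_g\mu(g)\le\frac12\sum_g\phi(g), \]
where $g$ runs over the cycle. Paying for the cheapest of them gives a non-negative gain.
\end{proof}

\begin{claim}\label{cl:TT}
No vertex of degree $2$ lies in two triples.
\end{claim}
\begin{proof}
Let the edges at $a$ be triples $f$ and $h$, of values $\alpha$ and $1-\alpha$. Both values are below $\frac23$. The move $R=f$, $K=c(f)$ has gain $G_1\ge P_f+D_h(0)$. This is also true if $f$ and $h$ share a second vertex, by applying~(\ref{eq:save}) to $h\setminus a$. The symmetric move has gain $G_2\ge P_h+D_f(0)$. By Lemma~\ref{lem:num}(a), there is $p\in[0,1]$ with $p\le\theta(\alpha)$ and $1-p\le\theta(1-\alpha)$. Lemma~\ref{lem:triple} gives $pG_1+(1-p)G_2\ge0$.
\end{proof}

A \emph{tip} is a vertex $a$ of degree $2$ that lies in a triple $f$ and a pair $g=au$. We call $u$ the \emph{mate} of $a$. In the next four claims we keep this notation, with $\alpha=x_f$ and $x_g=1-\alpha$, and we let $\mu,\mu_a,\mu_u$ refer to $g$.
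\begin{claim}\label{cl:tip}
Every tip satisfies $u\notin f$ and
\begin{equation}\label{eq:tip}
3\bigl(1-\theta(\alpha)\bigr)(\alpha-x_u)>1-\alpha.
\end{equation}
Consequently $\alpha<\frac35$ and $x_u<\frac25x_g$.
\end{claim}
\begin{proof}
If $u\in f$, the move $R=g$, $K=c(g)$, $\pi_f=c(f)-c(g)$ has gain at least $(1-\alpha)c(g)+\frac32\alpha c(f)-\alpha\pi_f-c(g)=\frac\alpha2c(f)$. So $u\notin f$.

The move $R=f$, $K=c(f)$ has gain
\[ G_1\ge P_f+(1-\alpha)\bigl(\mu_a+\tfrac13\mu\bigr). \]
For the second move take $R=\{a\}$, $K=c(a)$, $\pi_f=c(f)-\mu_a$ and $\pi_g=\mu_u$. Note that $K+\pi_f+\pi_g=c(f)+c(u)$, as~(\ref{eq:move}) requires. Now $c'(u)\le c(u)-\mu$, so
\[ G_2\ge D_f(\mu_a)+(1-\alpha)\bigl(\mu_a+\tfrac43\mu\bigr)+x_u\mu-c(a). \]
With $p=\theta(\alpha)$, Lemma~\ref{lem:triple} gives
\[ pG_1+(1-p)G_2\ge\frac\alpha2\mu_a+\Bigl(\frac{1-\alpha}3-(1-p)(\alpha-x_u)\Bigr)\mu. \]
This must be negative, which proves~(\ref{eq:tip}). Lemma~\ref{lem:num}(b) now shows that $\alpha<\frac35$. If $x_u\ge\frac25(1-\alpha)$, then $\alpha-x_u\le\frac15(7\alpha-2)$, and~(\ref{eq:tip}) contradicts Lemma~\ref{lem:num}(c).
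\end{proof}

If $h\ne g$ is an edge at $u$, the \emph{standard move for $h$} is
\[ R=g,\qquad K=c(g),\qquad \pi_f=c(f)-\mu_a,\qquad \pi_h=c(h)-\mu_u. \]
Both prices are at least $\mu$. The contributions of $f$ and $g$, less $K$, add up to at least
\begin{equation}\label{eq:standard}
D_f(\mu_a)+\tfrac{1-4\alpha}3\mu-\alpha(\mu_a+\mu_u).
\end{equation}

\begin{claim}\label{cl:mate}
The mate of a tip has degree at least $3$.
\end{claim}
\begin{proof}
Otherwise $u$ lies in exactly one more edge $h$, and $x_h=\alpha$. By~(\ref{eq:tip}), $h$ is not a singleton. Let $G_0$ be the gain of the standard move for $h$.

\medskip
\noindent\underline{Case I}. $h=uv$ is a pair.

Write $\nu=\mu(h)$. In the standard move $c'(v)\le\min\{c(v),\pi_h\}$, and we have $c(h)-c(v)=\mu_u+\mu-\nu$. Adding the contribution of $h$ to~(\ref{eq:standard}), we get
\[ G_0\ge D_f(\mu_a)-\alpha\mu_a+\tfrac{1-4\alpha}3\mu+\alpha\bigl(\tfrac13\nu+\max\{0,\mu-\nu\}\bigr). \]
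Consider also the move $R=f\cup u$, $K=c(f)+c(u)$, $\pi_h=c(h)-c(u)$. If $v\notin f$, then $h$ contributes at least $\alpha(c(u)+\frac13\nu)$. If $v\in f$, it contributes at least $\alpha\phi(h)$. Of this, $\frac\alpha6c(v)$ is counted in $P_f$, and at least $\alpha(c(u)+\frac16\nu)$ remains. In both cases the gain is
\[ G_1\ge P_f+(1-\alpha)\bigl(\mu_a+\tfrac13\mu\bigr)+\tfrac\alpha6\nu. \]
Let $p=\max\{0,\frac{6\alpha-2}{5\alpha}\}$. Then $p\le\theta(\alpha)$ by Lemma~\ref{lem:num}(d). Also $p\le\frac35$, which implies
\[ \bigl(\tfrac13-\tfrac p6\bigr)\nu+(1-p)\max\{0,\mu-\nu\}\ge\bigl(\tfrac13-\tfrac p6\bigr)\mu. \]
Lemma~\ref{lem:triple} now gives $pG_1+(1-p)G_0\ge\frac\alpha2\mu_a+\bigl(\frac13-\alpha+\frac56p\alpha\bigr)\mu\ge0$.

\medskip
In the remaining cases $h$ is a triple, with distinguished vertex $u$. By~(\ref{eq:standard}) and~(\ref{eq:D}),
\begin{equation}\label{eq:G0}
G_0\ge D_f(\mu_a)+D_h(\mu_u)+\tfrac{1-4\alpha}3\mu-\alpha(\mu_a+\mu_u)\ge\bigl(\tfrac13-\alpha\bigr)\mu.
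\end{equation}
Hence $\alpha>\frac13$.

\medskip
\noindent\underline{Case II}. $h$ is a triple disjoint from $f$.

The move $R=f\cup h$, $K=c(f)+c(h)$ has gain $G_1\ge P_f+P_h+(1-\alpha)\phi(g)$. Take $p=\frac{4\alpha-1}3$. Lemmas~\ref{lem:num}(e) and~\ref{lem:triple} give $pG_1+(1-p)G_0\ge\frac\alpha2(\mu_a+\mu_u)\ge0$.

\medskip
\noindent\underline{Case III}. $h$ is a triple that meets $f$.

Now $\alpha\le\frac12$. Let $\iota=2-|f\cap h|\in\{0,1\}$. Define $C_f,S_f$ by~(\ref{eq:hat}) with $t=\mu_a$, and $C_h,S_h$ with $t=\mu_u$. If $\iota=1$, let $\sigma_e$ be the term of $S_e$ that comes from the vertex outside $f\cap h$; otherwise let $\sigma_e=0$. The move $R=f\cup u$, $K=c(f)+c(u)$, $\pi_h=c(h)-c(u)=C_h-\mu$ has gain at least
\[ \tfrac32\alpha\bigl(c(f)+c(h)\bigr)+(1-\alpha)\phi(g)-\iota\alpha\pi_h+\tfrac{1-2\alpha}6S_f+\tfrac\alpha6\sigma_f-K. \]
Let $G_1$ be the average of this gain and the gain of the symmetric move, in which $(f,a)$ and $(h,u)$ exchange roles. Dropping non-negative multiples of $\mu_a$ and $\mu_u$, here and in~(\ref{eq:G0}), we get $G_i\ge\frac12(\gamma_i(f)+\gamma_i(h))$ for $i=0,1$, where
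\begin{align*}
\gamma_0(e)&=\tfrac{1-4\alpha}3\mu+\alpha\bigl(\tfrac{11}9C_e-\tfrac49S_e\bigr),\\
\gamma_1(e)&=\tfrac{1-4\alpha}3\mu+(3\alpha-1)C_e-\iota\alpha(C_e-\mu)+\tfrac{1-2\alpha}6S_e+\tfrac\alpha6\sigma_e.
\end{align*}
Since $\alpha>\frac13$, both $\gamma_0+\gamma_1$ and $3\gamma_0+2\gamma_1$ decrease when either term of $S_e$ grows. So we may replace both terms by $C_e$. Recall that $C_e\ge\mu$. If $\iota=0$, we obtain
\[ \gamma_0(e)+\gamma_1(e)\ge\tfrac23(4\alpha-1)(C_e-\mu)\ge0. \]
If $\iota=1$, we obtain
\[ 3\gamma_0(e)+2\gamma_1(e)\ge\tfrac{5-14\alpha}3\mu+\tfrac{12\alpha-4}3C_e\ge\tfrac{1-2\alpha}3\mu\ge0. \]
Each case contradicts the negativity of all gains.
\end{proof}

\begin{claim}\label{cl:distinct}
Distinct tips have distinct mates.
\end{claim}
\begin{proof}
Let $a'\neq a$ be another tip with mate $u$, and denote its data by $f'$, $g'$, $\alpha'$, $\mu'$, $\mu'_{a'}$, $\mu'_u$. Since $u$ lies in a third edge, $\varepsilon=\alpha+\alpha'-1$ is positive. By Claim~\ref{cl:tip}, both $\alpha$ and $\alpha'$ lie in $(\frac25,\frac35)$.

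Suppose first that $f\ne f'$. These triples are disjoint, as $\alpha+\alpha'>1$. The move $R=f\cup a'$, $K=c(f)+c(a')$, $\pi_{f'}=c(f')-\mu'_{a'}$, $\pi_{g'}=\mu'_u$ has $c'(u)\le c(u)-\mu'$. Its gain is therefore
\[ G\ge P_f+(1-\alpha)\bigl(\mu_a+\tfrac13\mu\bigr)+D_{f'}(\mu'_{a'})-\alpha'\mu'_{a'}+\bigl(\tfrac{1-\alpha'}3-\varepsilon\bigr)\mu'. \]
Let $G'$ be the gain of the symmetric move. By Lemma~\ref{lem:num}(a) and monotonicity, there is $p\in[0,1]$ with $p\le\theta(\alpha)$ and $1-p\le\theta(\alpha')$. For any such $p$, Lemma~\ref{lem:triple} gives
\[ pG+(1-p)G'\ge\bigl(\tfrac{1-\alpha}3-(1-p)\varepsilon\bigr)\mu+\bigl(\tfrac{1-\alpha'}3-p\varepsilon\bigr)\mu'. \]
Both fractions exceed $\frac2{15}$. If $\alpha,\alpha'\ge\frac12$, take $p=\frac12$ and use $\varepsilon<\frac15$. Otherwise $\varepsilon<\frac1{10}$. Either way the right side is non-negative.

Suppose now that $f=f'$, so that $\alpha=\alpha'$. We may assume $\mu\le\mu'$. For $\tau\in\{0,\mu'\}$ consider the move
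\[ R=aa',\quad K=\min\{s(aa'),\,c(f)+\tau\},\quad \pi_f=c(f)+\tau-K,\quad \pi_{g'}=c(u)-\tau. \]
Counting the contributions of $f$, $g$ and $g'$, its gain is at least
\[ \tfrac\alpha2c(f)+(2-3\alpha)\tau+(1-\alpha)Z,\qquad\text{where } Z=\mu_a+\mu'_{a'}+\tfrac13(\mu+\mu')-K. \]
From $K\le s(aa')$ we get both $Z\ge-\frac43\mu'$ and $Z\ge-\frac23K$. If $\alpha\le\frac47$, take $\tau=\mu'$. As $c(f)\ge\mu'$, the gain is at least $\frac{4-7\alpha}6\mu'\ge0$. If $\alpha>\frac47$, take $\tau=0$. As $K\le c(f)$, the gain is at least $\frac{7\alpha-4}6c(f)\ge0$.
\end{proof}

\begin{claim}\label{cl:third}
If $(a,u)$ is a link and $x_u=0$, then $\alpha>\frac13$.
\end{claim}
\begin{proof}
The values of the two triples at $u$ add up to $\alpha$. Let $h$ be one of them with value $\xi\ge\frac\alpha2$, and make the standard move for $h$. Besides~(\ref{eq:standard}), we collect the reserve $\frac19(1-\alpha)\mu_u$ of $g$, at least $\xi(\frac32\mu_u+\frac16\mu)$ from $h$, and at least $\frac16(\alpha-\xi)c(u)$ from the other triple. Using~(\ref{eq:D}) for $f$, the gain is at least
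\[ \tfrac\alpha2\mu_a+\bigl(\tfrac13-\alpha\bigr)\mu+\tfrac{2-5\alpha}{18}\mu_u. \]
This is non-negative if $\alpha\le\frac13$.
\end{proof}

\subsection{No minimal counterexample exists}\label{sub:global}
Among the counterexamples with $|V|$ minimal, choose $(c,x)$ with the fewest edges of size at least $2$, and subject to that with the fewest singletons.

Keep the classification of the ordered pairs as it is for $x$, and for links replace the maximum in the definition of $r$ by its second argument. This turns $\Psi(c,\cdot)$ into a linear functional $\Lambda$. The first vertex of a link is a tip, so Claim~\ref{cl:tip} gives $\Lambda(x)=\Psi(c,x)$.
\begin{claim}\label{cl:slide}
Let $\Delta\ne0$ be a real vector with $\sum_{e\ni v}\Delta_e=0$ for all $v$, and $\Lambda(\Delta)\le0$. Suppose that $\Delta$ vanishes off the edges of $x$, except that it may be positive on sets $\{u\}$ for which some $(a,u)$ is a link. Then there is a counterexample $(c,x+t\Delta)$, with $t>0$, in which some edge of $x$ has value $0$.
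\end{claim}
\begin{proof}
Let $t$ be maximal such that $\tilde x=x+t\Delta$ is non-negative and satisfies $\tilde x_u\le\frac25\tilde x_{au}$ for all links $(a,u)$ of $x$. It is finite because $\Delta$ has a negative entry, and positive by Claim~\ref{cl:tip}. In passing to $\tilde x$, dead ordered pairs stay dead. A link stays a link, or dies, or loses its pair. For the other ordered pairs, $\Lambda$ counts the largest possible reserve. Hence
\[ \Psi(c,\tilde x)\le\Lambda(\tilde x)\le\Lambda(x)<c(V), \]
and $(c,\tilde x)$ is a counterexample on $V$. If no edge of $x$ has vanished, then $\tilde x$ has a link with $\tilde x_u=\frac25\tilde x_{au}$. This contradicts Claim~\ref{cl:tip} for $\tilde x$.
\end{proof}

\begin{claim}\label{cl:structure}
There are no singletons, and every pair joins a tip to its mate. Each mate lies in exactly one pair and two triples. Every other vertex that is not a tip lies in exactly three triples.
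\end{claim}
\begin{proof}
The incidence vectors of the edges are linearly independent. Otherwise we apply Claim~\ref{cl:slide} to a dependence or to its negative, and contradict the choice of $x$. So there are at most $|V|$ edges, and the charges
\[ \mathrm{ch}(v)=\sum_{e\ni v}\frac1{|e|}-1, \]
where the sum runs over edges, have a non-positive total. By Claims~\ref{cl:easy} and~\ref{cl:TT}, only tips have negative charge, namely $-\frac16$. By Claims~\ref{cl:mate} and~\ref{cl:distinct}, their mates are distinct and have charge at least $\frac16$. So mates have charge exactly $\frac16$, which means one pair and two triples. The remaining vertices have charge $0$, which means three triples or two pairs. Those with two pairs form cycles. An even cycle is linearly dependent, and an odd cycle has all values $\frac12$, contrary to Claim~\ref{cl:easy}.
\end{proof}

We encode this structure in a matrix $M$. Its rows are the vertices that are not tips, and its columns are the triples. Put $M_{vf}=1$ if $v\in f$, put $M_{vf}=-1$ if $v$ is the mate of a tip in $f$, and put $M_{vf}=0$ otherwise. The first two cases exclude each other by Claim~\ref{cl:tip}. Then $M$ is a cubic matrix with at most one $-1$ in each row. Call a column \emph{pure} if it has no $-1$, that is, if the triple contains no tip. By Claims~\ref{cl:easy} and~\ref{cl:third}:
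\begin{itemize}
\item[(M1)] Every column has $0<x_f<\frac23$, and a column with $x_f\le\frac13$ is pure.
\item[(M2)] $\sum_fM_{vf}x_f$ equals $0$ if row $v$ has a $-1$, and equals $1$ otherwise.
\end{itemize}
It follows that every row is adjacent to a column of value at most $\frac13$, hence to a pure column.

\begin{lemma}\label{lem:two}
Let $\Gamma$ be a component of the graph of $M$ whose matrix is SNS. Then $\Gamma$ has two distinct pure columns such that $|N(U)|\ge|U|+2$ whenever $U$ is a set of rows of $\Gamma$ and $N(U)$ contains exactly one of the two.
\end{lemma}
\begin{proof}
We first pass to a $3$-edge-connected graph $\Gamma_0$. If $\Gamma$ has no $2$-cut, let $\Gamma_0=\Gamma$ and let $Q$ be its node set. Otherwise let $Q$ be a minimal set of nodes with $d(Q)=2$. Let $q$ be the column and $v_0$ the row of $Q$ that lie on the two cut edges, and let $\Gamma_0=\Gamma[Q]+qv_0$. Any cut of $\Gamma_0$ has a side that does not contain both $q$ and $v_0$, and this side has a cut of the same size in $\Gamma$. So $\Gamma_0$ is $3$-edge-connected, by the minimality of $Q$. It has more than two nodes, hence is simple. As in Lemma~\ref{lem:inherit}, fix one extension to $\Gamma$ for the perfect matchings that use $qv_0$, and one for those that do not. This shows that a suitable sign on $qv_0$ makes the matrix of $\Gamma_0$ SNS.

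Let $\Gamma_0$ have $n$ rows and $b$ pieces. Let $L$ consist of the pure columns in $Q$, together with $q$ if it is defined. Every row of $\Gamma_0$ has a neighbor in $L$. We claim that some piece contains two columns of $L$ other than $q$.

If $\Gamma_0=\Gamma$, then $3|L|\ge n$, whereas $3b\le n-1$ by~(\ref{eq:pieces}) and Lemma~\ref{lem:inherit}. The claim follows.

Otherwise we show that some row of $\Gamma_0$ has two neighbors in $L$. This is clear if $L$ contains all columns of $Q$. If not, let $f$ be a column of $Q\setminus L$ of least value, and let $u$ be a row with $M_{uf}=-1$. Then $u\in Q$, since $f\neq q$. By (M2), the other two neighbors of $u$ in $\Gamma$ have smaller values than $f$. Each of them either belongs to $L$, or lies outside $Q$ and is replaced by $q$ in $\Gamma_0$. So $u$ is as required, and $3|L|\ge n+1$. If the claim fails, then $3b\ge3(|L|-1)\ge n-2$, and~(\ref{eq:pieces}) gives
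\[ \sum_{i=1}^b(m_i-4)=n-1-3b\le1. \]
By Lemma~\ref{lem:inherit}, all pieces are cubes. Condition (M2) holds in $\Gamma_0$ at all rows except possibly $v_0$. By Lemma~\ref{lem:cubes} and (M1), some piece contains three pure columns. Two of them differ from $q$, so the claim holds after all.

Let $e,e'$ be the two columns given by the claim. Suppose that $e'\in N(U)$, $e\notin N(U)$ and $|N(U)|\le|U|+1$. Then $Y=U\cup N(U)$ has $d(Y)\le3$ by~(\ref{eq:surplus}). At most three edges of $\Gamma_0$ leave $Y\cap Q$. Indeed, if the added edge $qv_0$ leaves it, then some edge of a $q$--$v_0$ path through $\Gamma-Q$ leaves $Y$; such a path exists because $\Gamma$ has no bridge. The set $Y\cap Q$ contains $e'$ and a neighbor of $e'$, and it misses $e$ and all neighbors of $e$. So a non-trivial $3$-cut of $\Gamma_0$ separates two nodes of one piece, which is impossible. The same argument applies with $e$ and $e'$ interchanged.
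\end{proof}

\begin{lemma}\label{lem:half}
We have $c(V)\le\frac12\sum_ec(e)$, where the sum runs over the edges of $x$.
\end{lemma}
\begin{proof}
We construct two families of edges $X_+$ and $X_-$, each covering $V$, whose costs add up to at most $\sum_ec(e)$. Each component of the graph of $M$ is treated separately.

Given a coloring $\chi$, put each colored triple $f$ in $X_{\chi(f)}$, and put the pair at each tip of $f$ in the opposite family. Then both families cover the tips of the colored triples, and both cover every satisfied row. If the matrix of the component is not SNS, Lemma~\ref{lem:notSNS} completes the construction, and each edge is used once.

If it is SNS, let $e,e'$ be the columns of Lemma~\ref{lem:two}, with $c(e)\le c(e')$. Put $e$ in both families and $e'$ in neither. This does not raise the total cost, and neither triple contains a tip. Every non-empty set $U$ of rows of the component that are not adjacent to $e$ satisfies $|N(U)\setminus\{e'\}|>|U|$. This follows from Lemma~\ref{lem:two} if $e'\in N(U)$, and from connectivity otherwise. By Lemma~\ref{lem:Sey}, the other columns can be colored so as to satisfy all these rows.
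\end{proof}

\noindent\textit{Proof of Proposition~\ref{pro:main}.} Define a vector $z$ to be $\frac13$ on every triple, $\frac23$ on every pair, $-\frac13$ on $\{u\}$ for every mate $u$, and $0$ elsewhere. By Claim~\ref{cl:structure}, $\sum_{e\ni v}z_e=1$ for all $v$. Each triple $f$ adds $\frac12c(f)$ to $\Lambda(z)$. If $a$ is a tip with mate $u$, then $(a,u)$ is a link and $(u,a)$ is dead. So the pair $g=au$ and the set $\{u\}$ together add
\[ \tfrac23\phi(g)-\tfrac13c(u)+\tfrac19\bigl(\tfrac23+\tfrac56\bigr)\mu_u=\tfrac59\mu+\tfrac23\mu_a+\tfrac12\mu_u\ge\tfrac12c(g). \]
By Lemma~\ref{lem:half}, $\Lambda(z)\ge c(V)>\Lambda(x)$. Thus Claim~\ref{cl:slide} applies to $\Delta=x-z$. All edges of $x$ have size at least $2$, so we obtain a counterexample on $V$ with fewer such edges. This contradicts the choice of $x$. \qed

\subsection{The algorithm}
Scale the weights to integers, and compute $x$ by linear programming as in Subsection~3.1. We represent $c$ by a weighted hypergraph of rank at most $3$, so that cheapest covers of sets of size at most $3$ can be found by enumeration. A move restricts this hypergraph to $V'$ and adds at most two edges $e\setminus R$, of integer weights $\pi_e\le c(e)$. In each move of Subsection~\ref{sub:local}, condition~(\ref{eq:move}) is witnessed by explicit covers. So a cover of $V'$ can be lifted to a cover of $V$ at an extra cost of at most $K$.

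To find a cover of cost at most $\Psi(c,x)$, repeat the first applicable step below until $V$ is empty or a cover is returned.
\begin{enumerate}
\item If one of Claims~\ref{cl:easy}--\ref{cl:third} fails, take the first that does. Its proof lists polynomially many moves, one of which has non-negative gain. Make that move.
\item If the edges are linearly dependent, change $x$ along a dependence as in Claim~\ref{cl:slide}.
\item Otherwise $x$ is as in Claim~\ref{cl:structure}. If $\Lambda(z)\le\Lambda(x)$, return the cheaper cover of Lemma~\ref{lem:half}. If not, change $x$ along $x-z$ as in Claim~\ref{cl:slide}.
\end{enumerate}
A change of $x$ in Step~2 or~3 does not raise the potential, and it either removes an edge or makes Step~1 applicable. There are at most $|V|$ moves, the number of edges of size at least $2$ never grows, and Step~2 creates no singletons. So the number of steps is polynomial. Each step lengthens a common denominator of $x$ by polynomially many bits, independently of its current size.

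It remains to implement Lemma~\ref{lem:half}. Sign-nonsingularity can be tested in polynomial time~\cite{RST,Mc}. If the matrix is not SNS, fix a perfect matching, and delete entries outside it as long as terms of both signs remain. What is left is the union of two perfect matchings with terms of opposite signs, which differ on one cycle. Form the two matrices in the proof of Lemma~\ref{lem:notSNS}, and pass from one to the other entry by entry. The determinant is affine in each entry, so we find a rational singular matrix on the way. If the matrix is SNS, try the procedure of Lemma~\ref{lem:Sey} for every two pure columns. This completes the proof of Theorem~\ref{thm:main}.

\section{A lottery over stable sets of triples}
A \emph{preference system} on a hypergraph $H=(V,E)$ gives each vertex $v$ a linear order $\succeq_v$ on the edges that contain it. Following~\cite{BH}, call $X\subseteq E$ \emph{stable} if for every $e\in E$ there are $v\in e$ and $e'\in X$ with $v\in e'$ and $e'\succeq_ve$. The edges of $X$ need not be disjoint. Berger and Holzman showed that a $3$-uniform preference system has a stable set of at most $|V|/2$ edges. Thus the average vertex lies in at most $\frac32$ of these edges. Corollary~\ref{cor:random} lets us give this guarantee to every vertex at once.

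As they do, we start from a theorem of Aharoni and Fleiner.
\begin{theorem}[{\cite{AF}}]\label{thm:AF}
For every preference system there is $y:E\to\mathbb{R}_+$ with $\sum_{e\ni v}y(e)\le1$ for all $v$, such that every edge $e$ has a vertex $v$ with $\sum_{e'\succeq_ve}y(e')=1$.
\end{theorem}
\begin{theorem}\label{thm:lottery}
For every preference system on a hypergraph of rank at most $3$, there is a random stable set in which each vertex lies in at most $\frac32$ edges in expectation.
\end{theorem}
\begin{proof}
Take $y$ from Theorem~\ref{thm:AF}, and let $S$ be the set of vertices with $\sum_{e\ni v}y(e)=1$. Apply Corollary~\ref{cor:random} to the non-empty traces on $S$ of the edges with $y(e)>0$. We get a random family $X$ of such edges that covers $S$ and contains each $e$ with probability at most $\frac32y(e)$. The expected number of its edges at any vertex is at most $\frac32$.

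Stability follows as in~\cite{BH}. Given $e\in E$, let $v$ be the vertex supplied by Theorem~\ref{thm:AF}. Then $v\in S$, and every edge $e'\ni v$ with $y(e')>0$ satisfies $e'\succeq_ve$. One of these edges belongs to $X$.
\end{proof}
The constant cannot be lowered. Berger and Holzman give preferences on the four triples of a $4$-set for which every stable set has at least two edges. In any lottery over these stable sets, the four expectations add up to at least $6$.

\end{document}
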